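# The Price of a Normal Form for First Order Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

First Order Decision Diagrams (FODDs) represent value functions of relational Markov decision processes and are kept small by reduction operators. Wang, Joshi, and Khardon asked whether such operators can produce a normal form, as they do for propositional diagrams. We determine the worst case size of normal forms that, like all of their operators, never increase the number of variables. Fix a signature whose largest predicate arity is $r$, with equality available and no background knowledge. If $r\ge 2$, every such normal form turns some sorted diagram with at most $N$ nodes into one with $2^{\Omega((N/\log N)^r)}$ nodes. This bound uses no complexity assumption, needs only one predicate, and holds even if the output may be any read-once diagram. We prove a matching upper bound of $2^{O((N/\log N)^r)}$, and a polynomial upper bound for $r\le 1$. In particular, for $r\ge2$, no set of reductions that increases neither the number of nodes nor the number of variables gives sorted FODDs a normal form.

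## 1. Introduction

Ordered propositional decision diagrams have an unusual property. Simplifying a diagram as far as possible gives a unique result, and that result is the smallest diagram for the function under the given order (Bryant, 1986). Uniqueness costs nothing in space.

Wang, Joshi, and Khardon (2008) lifted these diagrams in order to solve relational Markov decision processes (RMDPs). A node of a First Order Decision Diagram (FODD) tests an atom, and the diagram takes the maximum value over all valuations of its variables. Their reduction operators, R1 to R9, do not bring all equivalent diagrams to the same form. They single out the missing normal form as an open issue, and ask when a useful set of reductions can guarantee one.

Earlier work covers parts of this question. Groote and Tveretina (2003) give a normal form for diagrams that agree under every valuation, and Garriga, Khardon, and De Raedt (2007) treat conjunctions. Joshi and Khardon (2011) add operators R10 and R11. The closest result is that of Hescott and Khardon (2015), who prove that equivalence of FODDs is $\Pi_2^p$-complete. A normal form therefore cannot be computed in polynomial time unless P = NP. This says nothing about its size. It also leaves room for a complete set of reductions, since the existing ones already call a theorem prover.

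Size lower bounds are known in neighboring settings. Canonical sentential decision diagrams can be exponentially larger than noncanonical ones (Van den Broeck & Darwiche, 2014). Rewriting existential positive queries with a bounded number of reusable variables can also take exponential space (Berkholz & Chen, 2019).

Our starting point is that none of the operators above adds variables. If such operators bring all equivalent diagrams to one form, that form must use as few variables as any of them. But a variable can be logically redundant and still save a great deal of space. Consider

$$\exists x,\ (x=c_1\vee\dots\vee x=c_k)\wedge p(x)\wedge q(x).$$

This has a diagram with $O(k)$ nodes. It is equivalent to $\bigvee_i p(c_i)\wedge q(c_i)$, which has no variables. A sorted diagram without variables tests every $p(c_i)$ before any $q(c_i)$, or the reverse, and so needs $2^k$ nodes, as in Bryant's example of a bad order.

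This example is fragile. It needs a growing signature, and interleaving the atoms repairs it. We show that the underlying problem survives in a fixed signature and under every order, and that it is worse than exponential.

Call a normal form *conservative* if it never increases the number of variables. For a fixed signature with largest arity $r$ and no background knowledge, our contributions are the following.

1. For $r\ge2$, the best worst case size of a conservative normal form on diagrams with $N$ nodes is $2^{\Theta((N/\log N)^r)}$. The lower bound holds even if each path of the output may use its own order of atoms.
2. For $r\le1$, there is a conservative normal form of polynomial size.
3. Suppose there are two predicates of arity $r\ge2$ and outputs are sorted. Allowing $v$ variables to grow to $O(v^\alpha)$, with $1\le\alpha<r$, still leaves a lower bound of $2^{\Omega((N/\log N)^{r/\alpha})}$. This is tight up to a polylogarithmic factor in the exponent.

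The lower bound treats a valuation as a nondeterministic guess. It is related to tradeoffs for limited nondeterminism in communication protocols and ordered diagrams (Hromkovič & Sauerhoff, 2000; Sauerhoff, 2003). It borrows the view of read-once diagrams as protocols with many partitions (Ďuriš et al., 2004), and the use of induced matchings in expanders (Bova et al., 2014). The upper bound comes from a connection to sparse universal graphs (Alon & Asodi, 2002).

Section 2 gives the definitions. Section 3 constructs the hard diagrams, and Section 4 proves the lower bounds. Section 5 proves the upper bounds. Section 6 derives the consequences for normal forms, reductions and value iteration, and the final sections discuss the scope of the results.

## 2. First Order Decision Diagrams

We fix a finite signature of predicates and constants. Equality is always available and does not count toward the largest arity $r$. Constants in asymptotic notation may depend on the signature. Logarithms have base 2, and $[k]=\{1,\dots,k\}$.

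### 2.1 Syntax and Semantics

A FODD $B$ is a rooted directed acyclic graph. Each inner node is labeled by an atom, possibly an equality, and has a true child and a false child. Leaves hold numbers. We write $|B|$ for the number of nodes and $\mathrm{var}(B)$ for the number of variables.

We use the label order of Wang et al. (2008). Atoms are compared first by predicate and then lexicographically by arguments. The order of the predicates, including equality, is arbitrary, and constants precede the variables $x_1\prec x_2\prec\cdots$. A diagram is *sorted* if labels strictly increase along every path. It is *read-once* if no path contains a label twice. Sorted diagrams are read-once.

An interpretation $I$ and a valuation $\zeta$ select a path, whose leaf value is $\mathrm{MAP}_B(I,\zeta)$. The value of the diagram is

$$\mathrm{MAP}_B(I)=\max_\zeta \mathrm{MAP}_B(I,\zeta).$$

A valuation attaining the maximum is *optimal*. Two diagrams are *equivalent* if they have the same value on every interpretation.

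An object is *anonymous* if no constant denotes it. A *sub-interpretation* of $I$ is obtained by deleting anonymous objects, keeping the domain nonempty. If $J$ is a sub-interpretation of $I$ containing the range of $\zeta$, then

$$\mathrm{MAP}_B(I,\zeta)=\mathrm{MAP}_B(J,\zeta)\le \mathrm{MAP}_B(J)\le \mathrm{MAP}_B(I).\tag{1}$$

We build sorted diagrams in the standard propositional way. Let $\Phi$ be a function of the truth values of a finite set $\mathcal A$ of atoms, treated as independent Boolean variables. Fixing the atoms in an initial segment of $\mathcal A$, in all possible ways, gives a set of subfunctions. The *width* of $\Phi$ is the largest size of such a set.

With one node per subfunction, a function of width $w$ has a sorted diagram with at most $(|\mathcal A|+1)w$ nodes. The full decision tree gives the alternative bound $2^{|\mathcal A|+1}$. A conjunction of literals has width at most 2, and the width of a Boolean combination is at most the product of the widths of its parts.

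### 2.2 The Number of Variables

Let $\kappa(B)$ be the least number of variables in a diagram equivalent to $B$. Sorting adds no variables, so a sorted diagram attains this minimum.

A *$k$-instance* of $B$ is obtained from the conjunction of literals along a root to leaf path, by substituting for each variable a constant or one of $x_1,\dots,x_k$. Its *value* is the value of the leaf. It *certifies* $I$ if it is satisfiable in $I$ and its value is $\mathrm{MAP}_B(I)$.

**Lemma 1.** *Let $k\ge1$. The following are equivalent.*

*(a) $\kappa(B)\le k$.*

*(b) Every interpretation has an optimal valuation for $B$ whose range contains at most $k$ anonymous objects.*

*(c) Every interpretation is certified by a $k$-instance of $B$.*

*Moreover, if the instances in (c) can all be chosen with atoms in a finite set $\mathcal A$, then $B$ is equivalent to a sorted diagram with at most $k$ variables and at most $2^{|\mathcal A|+1}$ nodes.*

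*Proof:* Assume (a), and let $B'$ be an equivalent diagram with at most $k$ variables. An optimal valuation for $B'$ in $I$ lies inside a sub-interpretation $J$ with at most $k$ anonymous objects. By (1), $I$ and $J$ have the same value. An optimal valuation for $B$ in $J$ now gives (b).

Assume (b), and take the path selected by such a valuation. Replace each variable mapped to a named object by a constant naming it. Replace each variable mapped to the $i$th anonymous object in the range by $x_i$. This gives (c).

Assume (c), with atoms in $\mathcal A$. We may assume that $\mathcal A$ mentions only the variables $x_1,\dots,x_k$. Let $\Phi$ map a truth assignment on $\mathcal A$ to the largest value of a $k$-instance over $\mathcal A$ that it satisfies, or to the smallest leaf of $B$ if there is none. An instance satisfiable in $I$ yields a valuation following its path in $B$, so its value is at most $\mathrm{MAP}_B(I)$. A certifying instance attains this value. Hence a sorted diagram for $\Phi$ is equivalent to $B$, which proves (a) and the last claim. □

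### 2.3 Reductions and Normal Forms

**Definition 1.** A *normal form* is a map $\mathrm{nf}$ from sorted FODDs to sorted FODDs with two properties.

**(N1)** $\mathrm{nf}(B)$ is equivalent to $B$.

**(N2)** If $B$ and $B'$ are equivalent, then $\mathrm{nf}(B)$ and $\mathrm{nf}(B')$ are identical up to renaming of variables.

It is *conservative* if $\mathrm{var}(\mathrm{nf}(B))\le\mathrm{var}(B)$ for all $B$. Its *cost* at $N$ is the supremum of $|\mathrm{nf}(B)|$ over sorted $B$ with $|B|\le N$. A *read-once normal form* is defined in the same way, except that its outputs need only be read-once.

Suppose a set of sound reduction operators can take every sorted diagram to an irreducible sorted diagram, and equivalent irreducible diagrams are identical up to renaming. Then it defines a normal form. If no operator increases the number of variables, this normal form is conservative. The operators need not be local or efficient, and they may enlarge the diagram.

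The operators R1 to R11 meet the condition on variables. R8 and R9 substitute existing terms for variables, and the others delete, redirect or reorder nodes and edges.

Applying (N2) to an equivalent diagram with $\kappa(B)$ variables shows that every conservative normal form satisfies

$$\mathrm{var}(\mathrm{nf}(B))=\kappa(B).\tag{2}$$

## 3. Diagrams with Redundant Variables

In this section and the next, $P$ is a predicate of arity $r\ge2$. We construct a diagram that uses many variables to list edges of a graph. A separate part of the diagram gives value 1 to every interpretation with more than $2k$ anonymous objects. This makes all but $2k$ variables redundant.

### 3.1 A Graph on Tuples

We use the following result of Bollobás (1988). There is a constant $h>0$ such that, for every large even $k$, some simple 3-regular graph $H$ on $[k]$ has at least $h|U|$ edges leaving each vertex set $U$ with $|U|\le k/2$.

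Fix such an $H$ and let $n=k^r$. Define a graph $\Gamma$ on $[k]^r$. Tuples $u$ and $v$ are adjacent if $u_1\ne v_1$ and, for every $l\in[r]$, the distance in $H$ between $u_l$ and $v_l$ is at most 2. Degrees in $\Gamma$ are at most $10^r$.

**Lemma 2.** *At least $hn/(24r)$ edges of $\Gamma$ leave every set $A$ of $n/2$ vertices.*

*Proof:* Two independent uniform tuples are separated by $A$ with probability $1/2$. Change the first into the second one coordinate at a time. For some coordinate $l$, the corresponding step changes membership in $A$ with probability at least $1/(2r)$.

The tuples before and after this step are independent uniform points on a uniformly chosen line in direction $l$. If the line has $s$ points in $A$, they are separated with probability at most $2\min(s,k-s)/k$. So the sum of $\min(s,k-s)$ over the $n/k$ lines is at least $n/(4r)$. By the expansion of $H$, at least $hn/(4r)$ pairs $u\in A$, $v\notin A$ differ only in coordinate $l$, and differ there by an edge of $H$.

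If $l=1$, these pairs are edges of $\Gamma$. Otherwise, replacing $u_1$ by one of its neighbors in $H$ gives a common neighbor of $u$ and $v$ in $\Gamma$. Thus an edge leaving $A$ touches $u$ or $v$. Each edge touches at most six of the pairs, and the bound follows. □

For a set $X$ of vertices, let $F_T(X)=1$ if at least $T$ edges have both ends in $X$, and let $F_T(X)=0$ otherwise.

### 3.2 Encoding the Graph

Write $E(x,y)$ for the atom $P(x,y,\dots,y)$. We use it to define two sorts of objects and a comparison within each sort:

$$\mathit{Sort}_0(x):=\neg E(x,x),\qquad x<_0y:=E(x,y),$$
$$\mathit{Sort}_1(x):=E(x,x),\qquad x<_1y:=\neg E(x,y).$$

For $X\subseteq[k]^r$, the interpretation $I_X$ has anonymous objects $a_1,\dots,a_k,b_1,\dots,b_k$. If there are constants, they all denote one further object. The true atoms are exactly:

- $E(a_i,a_j)$ for $i<j$;
- $E(b_i,b_j)$ for $i\ge j$;
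- $E(b_i,a_j)$ when $i$ and $j$ are equal or adjacent in $H$;
- the *data atoms* $P(a_{u_1},b_{u_2},\dots,b_{u_r})$ for $u\in X$.

The $a_i$ have sort 0 and the $b_i$ have sort 1. On each of these two groups, the comparison is the strict order of the indices.

### 3.3 The Diagram

For $\sigma\in\{0,1\}$ define the conjunctions

$$\mathit{Gap}_\sigma:=\mathit{Sort}_\sigma(x)\wedge \mathit{Sort}_\sigma(y)\wedge x\ne y\wedge\neg(x<_\sigma y)\wedge\neg(y<_\sigma x),$$

$$\mathit{Chain}_\sigma^j:=\bigwedge_{i\le j}\mathit{Sort}_\sigma(x_i)\wedge\bigwedge_{i<j}x_i<_\sigma x_{i+1}.$$

Each use of these formulas has its own variables. Put

$$\mathit{Guard}:=\mathit{Gap}_0\vee \mathit{Gap}_1\vee \mathit{Chain}_0^{k+1}\vee \mathit{Chain}_1^{k+1},\qquad \mathit{Full}:=\mathit{Chain}_0^k\wedge \mathit{Chain}_1^k.$$

Next take $T$ blocks of new variables, placed consecutively in the variable order. Each block consists of three $r$-tuples $\vec y,\vec z,\vec w$. The formula $\mathit{Edge}_s$ is the conjunction of the following literals on block $s$:

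- $\mathit{Sort}_0(y_1)$, $\mathit{Sort}_0(z_1)$, $\mathit{Sort}_1(w_1)$, $E(w_1,y_1)$, $E(w_1,z_1)$, and $y_1<_0z_1$;
- for $2\le l\le r$: $\mathit{Sort}_1(y_l)$, $\mathit{Sort}_1(z_l)$, $\mathit{Sort}_0(w_l)$, $E(y_l,w_l)$, and $E(z_l,w_l)$;
- $P(\vec y)$ and $P(\vec z)$.

In $I_X$, the variable $w_l$ witnesses that two indices are at distance at most 2 in $H$. So the pairs $(\vec y,\vec z)$ for which some $\vec w$ satisfies $\mathit{Edge}_s$ correspond one to one with the edges of $\Gamma$ inside $X$.

To make the listed edges distinct we require them to increase. Let $t$ and $t'$ be the tuples $(\vec y,\vec z)$ of blocks $s$ and $s+1$, and put

$$\mathit{Less}_s:=\bigvee_{l\le 2r}\Big[t_l<t'_l\wedge\bigwedge_{j<l}\neg(t_j<t'_j)\wedge\neg(t'_j<t_j)\Big].$$

Here each coordinate uses the comparison of its sort. The full formula is

$$\varphi:=\mathit{Anon}\wedge\Big(\mathit{Guard}\vee\Big(\mathit{Full}\wedge\bigwedge_{s\le T}\mathit{Edge}_s\wedge\bigwedge_{s<T}\mathit{Less}_s\Big)\Big),$$

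where $\mathit{Anon}$ is the conjunction of $x\ne c$ over all variables $x$ of the formula and all constants $c$. Let $B_{k,T}$ be a smallest sorted diagram that computes $\varphi$ from the truth values of its atoms.

**Lemma 3.**

*(a) $|B_{k,T}|=O(k+T)$.*

*(b) $\kappa(B_{k,T})\le2k$.*

*(c) The value of $B_{k,T}$ on $I_X$ is $F_T(X)$. Its value on every proper sub-interpretation of $I_X$ is 0.*

*Proof:* (a) The formula has $O(k+T)$ atoms. It is a Boolean combination of six conjunctions of literals and the formula $\bigwedge_s \mathit{Less}_s$, so it suffices to show that the latter has constant width. Its atoms all have predicate $P$, and are therefore ordered by the block of their first argument. An initial segment ending in block $s$ decides $\mathit{Less}_j$ for $j<s-1$ and does not touch $\mathit{Less}_j$ for $j>s$. Only two formulas of constant size are partly read, so the width is constant.

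(b) We check Lemma 1(b) with $2k$ in place of $k$. It is immediate when $I$ has at most $2k$ anonymous objects. Otherwise, some $k+1$ anonymous objects share a sort $\sigma$. If no two of them satisfy $\mathit{Gap}_\sigma$, then $<_\sigma$ contains a tournament on them. Every finite tournament has a directed Hamiltonian path (Rédei, 1934), so they satisfy $\mathit{Chain}_\sigma^{k+1}$. In either case, map all remaining variables to one of these objects. The resulting valuation has value 1 and uses at most $k+1$ anonymous objects.

(c) The anonymous objects of $I_X$ cannot satisfy $\mathit{Guard}$. They can satisfy $\mathit{Full}$, but only by using all $2k$ of them. The remaining conjuncts say that there is a strictly increasing list of $T$ edges inside $X$. □

## 4. The Lower Bound

A diagram with $2k$ variables that accepts $I_X$ must assign its variables bijectively to the anonymous objects. Its only freedom is a permutation, which carries $O(k\log k)$ bits. We show that this is too little once $T$ is a large enough multiple of $k\log k$.

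### 4.1 Split Tests

In this subsection $\Gamma$ is any graph on a set $V$ of $n$ vertices, and $F_T$ is defined as before.

A *split test* accepts or rejects each $X\subseteq V$ and assigns it a *state*. Each state $\nu$ has a set $A_\nu\subseteq V$, which we think of as the part of the input read so far. Two conditions are required.

**(T1)** If $X$ has state $\nu$ and $X'\cap A_\nu=X\cap A_\nu$, then $X'$ has state $\nu$.

**(T2)** If $X$ and $X'$ both have state $\nu$ and $X\setminus A_\nu=X'\setminus A_\nu$, then both are accepted or both are rejected.

The test is *$c$-wide* if at least $cn$ edges leave every $A_\nu$.

**Lemma 4.** *For every $\Delta\ge1$ and $c>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $\Gamma$ have degrees at most $\Delta$, and let $T\ge1$ be an integer with $T\log n\le\delta n$. Consider $K\ge1$ split tests, each $c$-wide and with at most $S$ states. Suppose $F_T(X)=1$ exactly when at least one of them accepts $X$. If $K(n+1)<2^{\delta T}$, then $KS>2^{\delta n}$.*

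*Proof:* Put $\beta=c\,3^{-2\Delta}/(8\Delta^3)$ and $\delta=\beta/32$. We assume $KS\le2^{\delta n}$ and show that $K(n+1)\ge 2^{\delta T}$. States of different tests are regarded as different. We use the Chernoff bound in this form: a sum of independent 0/1 variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

*Step 1: one matching for all states.* Color the vertices independently and uniformly with 0, 1 and 2. Select an ordered pair $(u,v)$ of adjacent vertices if $u$ has color 1, $v$ has color 2, and all their other neighbors have color 0. The set $M$ of selected pairs is an induced matching: distinct pairs are disjoint, and no edge joins them. Let

$$M_\nu=\{(u,v)\in M: u\in A_\nu,\ v\notin A_\nu\}.$$

Whether a pair is selected depends on a set of at most $2\Delta$ vertices, and it is selected with probability at least $3^{-2\Delta}$. A vertex lies in these sets for at most $2\Delta^2$ edges. So among the edges leaving $A_\nu$ we can greedily choose at least $cn/(4\Delta^3)$ whose sets are disjoint. Directed out of $A_\nu$, they are selected independently, with mean at least $2\beta n$.

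Thus $|M_\nu|<\beta n$ has probability at most $e^{-\beta n/4}$. There are at most $2^{\delta n}$ states, so we can fix $M$ with $|M_\nu|\ge\beta n$ for all of them.

For $W,Y\subseteq M$, let $X(W,Y)$ consist of the first vertices of the pairs in $W$ and the second vertices of the pairs in $Y$. Exactly $|W\cap Y|$ edges lie inside $X(W,Y)$.

*Step 2: fixing $W$.* Given a test and a set $Y$, divide the subsets $W$ of $M$ into classes according to the state of $X(W,Y)$. Call a class *large* if it has at least $2^{|M|-\beta n/8}$ members. We claim that some $W$ has both of these properties:

(i) for every test and every $Y$ of size $T$, the class of $W$ is large;

(ii) $|W\cap M_\nu|\ge\beta n/4$ for every state $\nu$.

A uniform $W$ violates (i) with probability at most $Kn^TS\,2^{-\beta n/8}\le2^{-\beta n/16}$. It violates (ii) with probability at most $2^{\delta n}e^{-\beta n/16}$. Both bounds tend to 0. Fix such a $W$, and note that $T<|W|\le n$.

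*Step 3: a random $Y$.* Put each pair of $W$ into $Y$ independently with probability $p=T/|W|$. The most likely size of $Y$ is $T$, so $|Y|=T$ with probability at least $1/(n+1)$. In that event some test accepts $X(W,Y)$. It therefore suffices to show, for each test, that

$$\Pr\big[\,|Y|=T\text{ and the test accepts }X(W,Y)\,\big]\le2^{-\delta T}.\tag{3}$$

Fix a test. Condition on the state $\nu$ of $X(W,Y)$ and on the set $Y_0=\{(u,v)\in Y: v\in A_\nu\}$. By (T1), this event constrains only the pairs whose second vertex is in $A_\nu$. So the pairs of $W\cap M_\nu$ still belong to $Y$ independently with probability $p$. Also by (T1), the class

$$\mathcal C=\{W'\subseteq M: X(W',Y)\text{ has state }\nu\}$$

is the same for all $Y$ in the event.

If the event contains no $Y$ of size $T$, it contributes nothing to (3). Otherwise $\mathcal C$ is large by (i). Call a pair *frozen* if it belongs to every member of $\mathcal C$. A large class has at most $\beta n/8$ frozen pairs. By (ii), at least $\beta n/8$ pairs of $W\cap M_\nu$ are not frozen.

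Suppose that $|Y|=T$, that $X(W,Y)$ is accepted, and that $Y$ contains one of these unfrozen pairs $e$. Choose $W'\in\mathcal C$ with $e\notin W'$. Let $W''$ agree with $W'$ on pairs whose first vertex is in $A_\nu$, and with $W$ on all other pairs. Then $X(W'',Y)$ has state $\nu$ by (T1), and is accepted by (T2). But $e\notin W''$, so $|W''\cap Y|<T$. This is a contradiction.

An accepted $Y$ of size $T$ must therefore avoid all these pairs. The conditional probability of avoiding them is at most

$$(1-p)^{\beta n/8}\le \exp(-\beta T/8)\le2^{-\delta T}.$$

Averaging over $\nu$ and $Y_0$ proves (3). □

### 4.2 Read-Once Diagrams

**Lemma 5.** *Let $n=|V|$ be even. A propositional read-once diagram with at most $S$ nodes, which queries membership of elements of $V$ in $X$, defines a split test with at most $2S$ states and with $|A_\nu|=n/2$ for every state.*

*Proof:* Discard nodes unreachable from the root. For a node $w$, let $\mathrm{pre}(w)$ be the set of labels that occur before $w$ on some path from the root. These sets grow along edges.

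The states are the edges $(w,w')$ with $|\mathrm{pre}(w)|<n/2\le|\mathrm{pre}(w')|$, and the leaves $w$ with $|\mathrm{pre}(w)|<n/2$. Every computation meets exactly one state.

For an edge state, choose $A_\nu$ of size $n/2$ that contains $\mathrm{pre}(w)$ and the label of $w$, and is contained in $\mathrm{pre}(w')$. For a leaf state, choose any $A_\nu\supseteq\mathrm{pre}(w)$ of size $n/2$.

Up to the state, a computation reads only elements of $A_\nu$, which gives (T1). After a leaf state it reads nothing. After an edge state it reads no element of $\mathrm{pre}(w')$, since otherwise some path would repeat a label. This gives (T2). □

**Theorem 1.** *Suppose the signature has a predicate of arity $r\ge2$. For every large even $k$ there is a sorted FODD $B_k$ with leaves 0 and 1 such that:*

*(1) $|B_k|=O(k\log k)$ and $\kappa(B_k)\le2k$.*

*(2) Every read-once FODD with at most $2k$ variables whose value differs from that of $B_k$ by less than $1/2$ on all interpretations has $2^{\Omega(k^r)}$ nodes.*

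*Proof:* Take $\Gamma$ from Section 3.1, so that $n=k^r$. Take $\delta$ from Lemma 4 with $\Delta=10^r$ and $c=h/(24r)$. Put $K=(2k)!$ and

$$T=\big\lceil(\log K+\log(n+1)+1)/\delta\big\rceil.\tag{4}$$

Then $K(n+1)<2^{\delta T}$ and $T=O(k\log k)$. Since $r\ge2$, we have $T\log n\le\delta n$ for large $k$. Let $B_k=B_{k,T}$. Lemma 3 gives part (1).

Let $B'$ be as in part (2), and pad its list of variables to length $2k$. Say that a valuation $\zeta$ accepts $X$ if $\mathrm{MAP}_{B'}(I_X,\zeta)>1/2$. By Lemma 3(c), $F_T(X)=1$ exactly when some valuation accepts $X$. By Lemma 3(c) and Equation (1), a valuation that misses an anonymous object accepts nothing. Only the $K$ bijections from the variables to the anonymous objects remain.

Fix one of these bijections. Under it, each label of $B'$ either becomes the data atom of a vertex of $\Gamma$, or has a truth value independent of $X$. Bypass the nodes of the second kind. Distinct labels of the first kind give distinct data atoms, so the result is a read-once diagram on the vertices of $\Gamma$.

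By Lemmas 2 and 5, this is a $c$-wide split test with at most $2|B'|$ states. Lemma 4 now gives

$$|B'|>\frac{2^{\delta k^r}}{2\,(2k)!}=2^{\Omega(k^r)}.\qquad\square$$

### 4.3 Reductions That Add Variables

One might hope to avoid the bound by letting reductions introduce a moderate number of variables. With two predicates and sorted outputs, this does not work.

**Theorem 2.** *Suppose the signature has two predicates of the largest arity $r\ge2$. Fix $1\le\alpha<r$ and $C\ge1$. Every normal form satisfying $\mathrm{var}(\mathrm{nf}(B))\le C\,\mathrm{var}(B)^\alpha$ for all $B$ has cost $2^{\Omega((N/\log N)^{r/\alpha})}$. Some such normal form has cost $2^{O(N^{r/\alpha})}$.*

*Proof:* Let the predicates be $P\prec Q$. Replace $\Gamma$ by the perfect matching on $\{P,Q\}\times[k]^r$ that joins $(P,u)$ to $(Q,u)$. Thus $n=2k^r$. The data atoms of these two vertices apply $P$ and $Q$, respectively, to $(a_{u_1},b_{u_2},\dots,b_{u_r})$.

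A block of variables is now a single tuple $\vec y$. The formula $\mathit{Edge}_s$ asserts its sorts together with $P(\vec y)\wedge Q(\vec y)$, and $\mathit{Less}_s$ compares consecutive tuples. The rest of the construction is unchanged. Since $\mathit{Edge}_s$ is still a conjunction of literals, the proof of Lemma 3 applies as it stands.

Put $m=\lfloor C(2k)^\alpha\rfloor$ and $K=(2k+1)^m$. Take $\delta$ from Lemma 4 with $\Delta=1$ and $c=1/2$, and define $T$ by (4). Then $T=O(k^\alpha\log k)$, and $T\log n=o(n)$ because $\alpha<r$. The resulting diagram $B$ has $O(k^\alpha\log k)$ nodes and $\kappa(B)\le2k$. By (N2), $\mathrm{nf}(B)$ has at most $m$ variables. Pad the list to length $m$.

Each of the at most $K$ valuations into $I_X$ defines a split test. It accepts if the leaf reached in $\mathrm{nf}(B)$ has value 1. Its state is the first node reached that is a leaf or has a predicate later than $P$. Every state has $A_\nu=\{P\}\times[k]^r$. Sortedness gives (T1) and (T2), and $n/2$ edges leave this set.

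Lemma 4 yields $|\mathrm{nf}(B)|>2^{\delta n}/K=2^{\Omega(k^r)}$. For large $N$ we can choose an even $k=\Theta((N/\log N)^{1/\alpha})$ with $|B|\le N$, which proves the lower bound.

For the upper bound, choose in each equivalence class a smallest sorted diagram among those with at most $\kappa^\alpha$ variables. This normal form obeys the limit on variables. Let $|B|\le N$, so that $\mathrm{var}(B)\le rN$. If $\kappa(B)^\alpha\ge rN$, then $B$ itself is a candidate. Otherwise $\kappa(B)=O(N^{1/\alpha})$. There are then only $O(N^{r/\alpha})$ atoms over $\kappa(B)$ variables, and the full decision tree gives the bound. □

## 5. The Upper Bound

A diagram with $N$ nodes may need $\Theta(N)$ variables, over which there are $\Theta(N^r)$ atoms. The full decision tree therefore gives only $2^{O(N^r)}$. To match Theorem 1 we use two facts. A certifying instance has at most $N$ atoms, and we are free to permute its variables. So it suffices to find a small set of atoms into which every set of $N$ atoms can be permuted.

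### 5.1 A Universal Family

**Lemma 6.** *Fix $r\ge2$. For all large $N$ and all $k\le rN$ there is a family $\mathcal U$ of $O((N/\log N)^r)$ subsets of $[k]$, each of size at most $r$, with the following property. For every family $\mathcal F$ of at most $N$ subsets of $[k]$, each of size at most $r$, some permutation $\pi$ of $[k]$ satisfies $\pi(e)\in\mathcal U$ for all $e\in\mathcal F$.*

When the host may have additional vertices, this problem was treated by Alon and Asodi (2002) for graphs and by Hetterich, Parczyk, and Person (2016) for hypergraphs. Additional vertices would be additional variables, so we cannot allow them. Bucić, Draganić, and Sudakov (2021) prove the version we need for graphs. Our proof carries their method over to hypergraphs: random layers of decreasing density, greedy embedding, and a few vertices of full degree.

*Proof:* Put

$$L=\Big\lceil\frac{4r(r+1)N}{\log N}\Big\rceil,\qquad D=(\log N)^r,\qquad Z=\Big\lceil\frac{2rN}{D}\Big\rceil,\qquad q=\lceil\sqrt N\rceil.$$

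If $k\le L$, take all sets of size at most $r$. So assume $k>L>Z$. We call elements of $[k]$ *vertices* when they belong to $\mathcal F$, and *positions* when they belong to $\mathcal U$.

*The family.* The last $Z$ positions are *wild* and the others are *tame*. A tame position $j$ has level 0 if $j\le L$, and level $i\ge1$ if $2^{i-1}L<j\le2^iL$. There are at most $\log N$ levels.

Put into $\mathcal U$ all sets of size at most 1, and all sets of size at most $r$ that contain a wild position. These number at most $k+1+Zk^{r-1}=O((N/\log N)^r)$. Add each set of between 2 and $r$ tame positions independently with probability $p_i=2^{-(r+1)i}$, where $i$ is its highest level. The expected number added is at most $\sum_i(2^iL)^rp_i\le2L^r$. With probability at least $1/2$, at most $4L^r$ sets are added.

For $i\ge1$ put $d_i=rN/(2^{i-1}L)$, so that $d_i\le\log N$. A *demand of level $i$* is a family of at most $d_i$ nonempty sets, each consisting of fewer than $r$ tame positions of level at most $i$. Its *support* is the union of these sets. A position $u$ *meets* the demand if $s\cup\{u\}\in\mathcal U$ for every set $s$ in it. We want the following property.

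**(U)** Given $q$ demands of level $i$ with disjoint supports, and $q$ positions of level $i$ outside the supports, one of the positions meets one of the demands.

Since $i\le2^{i-1}$, a given position meets a given demand with probability at least

$$p_i^{d_i}\ge2^{-r(r+1)N/L}\ge N^{-1/4}.$$

The $q^2$ events depend on disjoint collections of random choices. So they all fail with probability at most $\exp(-N^{3/4})$. There are $\exp(O(q\log^2N))$ ways to choose the level, the demands and the positions. Hence (U) holds with probability tending to 1, and we can fix a family of the required size that satisfies it.

*The permutation.* The degree of a vertex is the number of members of $\mathcal F$ containing it. Two vertices are neighbors if they share a member. Call a vertex *heavy* if its degree exceeds $D$. There are at most $Z/2$ heavy vertices, and every other vertex has at most $(r-1)D$ neighbors.

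Greedily choose a set $G$ of $\lceil N^{2/3}\rceil$ vertices that are not heavy and of which no two are neighbors. Together with their neighbors they number at most $rD|G|\le Z/2$. Set aside exactly $Z$ vertices, including the heavy vertices, $G$, and the neighbors of $G$.

Call the other $k-Z$ vertices *ordinary*. List them by decreasing degree, and give the $j$th one the level of position $j$. Its degree is at most $rN/j$, which is at most $d_i$ if its level is $i\ge1$.

Place the vertices of level 0 arbitrarily on the positions of level 0. Then treat levels $i=1,2,\dots$ in turn. The demand of an unplaced vertex $a$ of level $i$ consists of the sets $\pi(e\setminus\{a\})$, for those $e\in\mathcal F$ with $a\in e$ and $|e|\ge2$ whose other vertices are all placed. As long as some free position of level $i$ meets the demand of such a vertex, place the vertex there.

When this stops, fewer than $q(rD)^2$ vertices of level $i$ are unplaced. Otherwise we could greedily choose $q$ of them of which no two have a common ordinary neighbor. Their demands would have disjoint supports, and at least $q$ positions of level $i$ would be free. This contradicts (U).

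After the last level, at most $q(rD)^2\log N\le|G|$ tame positions are free. Fill them with vertices of $G$, and put the $Z$ remaining vertices on the wild positions.

Now consider $e\in\mathcal F$. If $|e|\le1$ or $\pi(e)$ contains a wild position, then $\pi(e)\in\mathcal U$. Otherwise $e$ contains no vertex of $G$, because all neighbors of $G$ are on wild positions. So all vertices of $e$ were placed level by level. If the last of them has level 0, then $\pi(e)\in\mathcal U$ because $p_0=1$. If it has a higher level, then $\pi(e)\in\mathcal U$ because its position met its demand. □

### 5.2 Removing All Redundant Variables

**Theorem 3.** *Let $B$ be a FODD with at most $N$ nodes over a fixed signature with largest arity $r$. Then $B$ is equivalent to a sorted FODD with $\kappa(B)$ variables whose size is $2^{O((N/\log N)^r)}$ if $r\ge2$, and $N^{O(1)}$ if $r\le1$.*

*Proof:* Let $k=\kappa(B)$. If $k=0$, there are only constantly many atoms to test. So assume $k\ge1$.

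Suppose $r\ge2$, so that $k\le rN$. Take $\mathcal U$ from Lemma 6. Let $\mathcal A$ consist of the atoms over $x_1,\dots,x_k$ and the constants whose set of variable indices belongs to $\mathcal U$. Each member of $\mathcal U$ gives constantly many atoms, so $|\mathcal A|=O((N/\log N)^r)$.

By Lemma 1, every interpretation is certified by a $k$-instance, which has at most $N$ literals. By Lemma 6, some permutation of $x_1,\dots,x_k$ moves all its atoms into $\mathcal A$. The permuted conjunction is again a certifying $k$-instance. The last part of Lemma 1 gives the bound.

Now suppose $r\le1$, so that $k\le2N$. The *type* of an object is the set of unary predicates it satisfies. Let $\tau$ be the number of types, and order the types arbitrarily.

For each interpretation $J$ with $j\le k$ anonymous objects, assign these objects to $x_1,\dots,x_j$ in nondecreasing order of type. Let $C_J$ be the conjunction that gives the truth values in $J$ of all atoms without variables and of all unary atoms on $x_1,\dots,x_j$. It also asserts $t\ne x_l$ for each $l\le j$ and each term $t$ preceding $x_l$. Then $C_J$ is satisfiable in $I$ exactly when $J$ is isomorphic to a sub-interpretation of $I$.

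Let $\Phi$ be the largest value $\mathrm{MAP}_B(J)$ for which $C_J$ is true, or the smallest leaf of $B$ if there is none. By Equation (1) and Lemma 1(b), a diagram for $\Phi$ is equivalent to $B$. There are $O(k^2)$ atoms, so it remains to bound the width.

After an initial segment of the atoms is fixed, the subfunction is determined by which $C_J$ have been contradicted. This in turn is determined by the following information about the segment:

- the values of the atoms without variables;
- the least $l$, if any, for which some equality $t=x_l$ is true;
- for each unary predicate $p$, the value of $p(x_1)$ and the first $\tau$ indices at which the sequence $p(x_1),p(x_2),\dots$ changes value.

The last item suffices because each $C_J$ prescribes a sequence with fewer than $\tau$ changes. There are $(k+1)^{O(1)}$ possibilities in all, so the size is polynomial. □

## 6. Normal Forms, Reductions and Value Iteration

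Combining the two bounds gives our main result.

**Theorem 4.** *Fix a signature with largest predicate arity $r$.*

*(1) If $r\ge2$, every conservative normal form has cost $2^{\Omega((N/\log N)^r)}$. The same holds for conservative read-once normal forms.*

*(2) If $r\ge2$, some conservative normal form has cost $2^{O((N/\log N)^r)}$.*

*(3) If $r\le1$, some conservative normal form has cost $N^{O(1)}$.*

*Proof:* For large $N$, choose an even $k=\Theta(N/\log N)$ with $|B_k|\le N$. By Equation (2), the normal form of $B_k$ has at most $2k$ variables. Theorem 1 gives part (1).

For the other parts, choose in each equivalence class a sorted diagram with the fewest variables and, subject to that, the fewest nodes. This is a conservative normal form, and Theorem 3 bounds its cost. □

For $r\ge2$, a normal form thus cannot be both conservative and nonincreasing in size. In particular, no set of reductions that increases neither nodes nor variables defines a normal form, however powerful its tests of applicability.

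Giving up uniqueness does not make such reductions good at minimization either.

**Corollary 1.** *Let $r\ge2$. For infinitely many $S$ there is a sorted FODD with $S$ nodes that is equivalent to a sorted FODD with $O((\log S)^{1/r}\log\log S)$ nodes, but that no sequence of sound reductions can turn into a smaller sorted diagram without increasing the number of variables.*

*Proof:* Take a smallest sorted diagram equivalent to $B_k$ among those with at most $2k$ variables, and let $S$ be its size. The reductions preserve equivalence and the bound on variables, so they cannot improve on it. By Theorem 1, $k=O((\log S)^{1/r})$. The equivalent diagram $B_k$ has $O(k\log k)$ nodes. □

In the value iteration algorithm of Wang et al. (2008), maximization over action parameters simply turns the parameters into variables. This step can be expensive if the result must be normalized.

**Corollary 2.** *Fix a discount factor $0<\gamma<1$ and a signature with a predicate of arity $r\ge2$ and a propositional predicate. For every large $N$ there is a deterministic RMDP of description size $O(N)$, with one action schema, for which the first iteration produces a sorted diagram for $V_1$ with $O(N)$ nodes, while every conservative normal form of that diagram has $2^{\Omega((N/\log N)^r)}$ nodes.*

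*Proof:* Here description size counts diagram nodes and action parameters. Call the propositional predicate $\mathit{goal}$, and let the reward $R$ be 1 when it holds and 0 otherwise. Take $B_k$ with $k=\Theta(N/\log N)$, and make its variables the parameters of the action. Let $B_k$ be the truth value diagram for $\mathit{goal}$, and let the action leave the other predicates unchanged.

Regression of $R$ and object maximization give $B_k$. Hence $V_1=R\oplus(\gamma\otimes B_k)$, which has $O(N)$ nodes. Since $R$ has no variables, $\kappa(V_1)\le2k$.

In a conservative normal form of $V_1$, set $\mathit{goal}$ to false and divide the leaves by $\gamma$. The result is equivalent to $B_k$ and has at most $2k$ variables, so Theorem 1 applies. □

## 7. Discussion

The restrictions in Theorem 4 are needed. Without any limit on variables, choosing a smallest sorted diagram in each equivalence class gives a normal form of cost at most $N$. Corollary 1 shows that reaching this form requires operators that introduce variables.

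Some restriction on repeated tests is needed as well. For a diagram with leaves 0 and 1, we can try all substitutions into $\kappa(B)$ variables one after another, passing to the next whenever a copy returns 0. This gives an equivalent diagram of size $2^{O(N\log N)}$ that in general is not read-once.

Our upper bounds concern size. We do not give local operators that reach the optimal normal form, and finding such operators for unary signatures would be useful. We also do not know whether Theorem 2 holds with a single predicate or with read-once outputs. Finally, these are worst case results without background knowledge, and the RMDP in Corollary 2 depends on $N$. Particular planning domains may have much smaller normal forms.

## 8. Conclusion

For propositional diagrams, reduction delivers uniqueness and minimum size together. For FODDs over a signature with a predicate of arity at least two, these goals conflict as long as reductions do not add variables. Uniqueness then forces the removal of every redundant variable, and the worst case size after this removal is $2^{\Theta((N/\log N)^r)}$. A reduction system that gives all such diagrams a compact normal form must be able to add variables as well as remove them.
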